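\documentclass{article}

\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dpos}{\mathcal{D}_{\rm pos}}
\newcommand{\dneg}{\mathbf{D}_{\rm neg}}
\newcommand{\mneg}{m_{\rm neg}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}{EMC$^2$}

\title{A Short Proof of Global Convergence for\\ MCMC Negative Sampling in Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

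\begin{abstract}
The {\algname} algorithm of \citet{yau2024} minimizes the global contrastive loss by drawing negative samples from Metropolis-Hastings chains that persist across iterations. Its $\mathcal{O}(1/\sqrt{T})$ rate was derived by studying the joint kernel of all the chains and then invoking a general theory of stochastic approximation built on the Poisson equation. We give a short and self-contained proof. The bias accumulated while the model is frozen splits into one sum per chain, each dominated by a geometric series. Correcting the loss by this bias gives a one-step descent inequality, and the theorem follows by summation. The proof covers every batch size and burn-in period, has explicit constants, and uses three of the four original assumptions. It also removes the term of the original bound that is exponential in the number of Metropolis-Hastings steps and quadratic in the number of chains.
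\end{abstract}

\section{Introduction}
Contrastive learning trains encoders so that related inputs receive similar features and unrelated inputs do not. Let $\phi,\psi$ be encoders with a common parameter $\theta\in\mathbb{R}^q$, and let $s(x,y;\theta):=\phi(x;\theta)^\top\psi(y;\theta)$ be the similarity of $x\in\mathbf{D}_X$ and $y\in\mathbf{D}_Y$. Positive pairs $(x,y)$ follow a distribution $\dpos$ under which $x$ takes $m$ values $x_1,\dots,x_m$. Each $x$ has a set $\dneg(x)\subseteq\mathbf{D}_Y$ of $\mneg$ negative samples. At inverse temperature $\beta>0$, the global contrastive loss \citep{yuan2022} is
\begin{equation}\label{eq:loss}
\loss(\theta):=-\mathop{\E}_{(x,y)\sim\dpos}\big[\log p_{x,\theta}(y)\big],\qquad
p_{x,\theta}(y):=\frac{\exp(\beta s(x,y;\theta))}{\sum_{z\in\dneg(x)}\exp(\beta s(x,z;\theta))}.
\end{equation}
The restriction of $p_{x,\theta}$ to $\dneg(x)$ is a softmax distribution, and it is costly to normalize. The {\algname} algorithm \citep{yau2024} samples it approximately, with one Metropolis-Hastings (M-H) chain for each $x_i$. An iteration advances $B$ chains by $R$ steps each and then takes a stochastic gradient (SGD) step of size $\gamma$.

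The main result of \citet[Theorem 3.7]{yau2024} assumes that the features have norm at most $c$, that $s$ and $\nabla_\theta s$ are Lipschitz in $\theta$ with constants $L_P$ and $L_H$, and that sampled gradients lie within $\sigma$ of their means. Put
\[
\kappa:=\exp(2c^2\beta),\qquad M:=\frac{m\,\mneg\,\kappa}{BR},\qquad \loss_{0,T}:=\E[\loss(\theta_0)-\loss(\theta_T)].
\]
The result says that, given $T\ge1$, a small enough $\gamma$ achieves
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\loss(\theta_t)\|^2\le\frac{2\loss_{0,T}}{\gamma T}+\frac{24\beta\sigma M}{\gamma T}
+\gamma\beta^3\sigma^2\,\mathcal{O}\Big(L_HM+\frac{L_P2^Rm^2\mneg^2\kappa^3}{BR^2}\Big).
\end{equation}
The purpose of this paper is to prove \eqref{eq:source} by elementary means.

\medskip\noindent\textbf{Challenges in Proving \eqref{eq:source}.}
The chains are not at equilibrium and their targets move with $\theta_t$, so the stochastic gradients are biased. The original proof deals with this in four stages. It first derives a mixing rate for the joint chain, which has $\mneg^m$ states. It next bounds the variation of the joint kernel in $\theta$, which is where $2^R$ appears. It then applies Lemma 7 of \citet{karimi2019} to obtain a bounded and Lipschitz solution of the Poisson equation. Finally, it checks the hypotheses of Theorem 2 of the same paper. The interaction between sampling and optimization is handled inside these two imported results.

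\begin{table}[t]
\centering\small
\begin{tabular}{l|ll}
\toprule
 & \bfseries \citet{yau2024} & \bfseries This paper\\
\midrule
Kernel analyzed & joint kernel, $\mneg^m$ states & one M-H step, $\mneg$ states\\
Control of the bias & regularity of the Poisson equation & the series $\sum_j\rho^j$ and $\sum_jj\rho^{j-1}$\\
Convergence & \citet[Theorem 2]{karimi2019} & one descent inequality\\
Constants assumed & $c,\ L_P,\ L_H,\ \sigma$ & $c,\ L_H,\ \sigma$\\
Burn-in period $P$ & kernel analyzed for $P=R-1$ & every $0\le P<R$\\[.3em]
Coefficient of $\gamma\beta^3\sigma^2$ & $\mathcal{O}\big(L_HM+\frac{L_P2^Rm^2\mneg^2\kappa^3}{BR^2}\big)$ & $32L_H(1+2c^2\beta)\big(1+\frac{m\min\{\mneg,\kappa\}}{BR}\big)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}Ingredients and outcomes of the two analyses of \algname.}
\end{table}

\medskip\noindent\textbf{Our Contributions.}
We replace the four stages by a direct computation; see Table~\ref{tab:compare}.
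\begin{itemize}[leftmargin=*,topsep=1mm,itemsep=0mm]
\item We follow each chain by counting its own M-H steps. When $\theta$ is frozen, the mini-batches decide only how many steps a chain takes. The total bias is therefore bounded without any mixing rate or smoothness estimate for the joint chain.
\item We correct the loss by the bias that a frozen run would accumulate in the remaining iterations. This is a finite sum, so there is no equation to solve. The Markov property cancels the gradient error, and the usual SGD argument finishes the proof.
\item The resulting bound implies \eqref{eq:source} with the $L_P$ term deleted. No theorem on ergodicity or stochastic approximation is invoked.
\end{itemize}
Section~\ref{sec:method} recalls the algorithm and introduces the correction. Section~\ref{sec:conv} states three lemmas and the convergence theorem, and deduces \eqref{eq:source}. The appendices contain the proofs in full.

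\medskip\noindent\textbf{Related Works.}
The closest work is that of \citet{yau2024}, together with \citet{karimi2019}; we know of no other proof of \eqref{eq:source}. It belongs to the Poisson equation approach to controlled Markov noise \citep{benveniste1990}, where regularity of the solution in $\theta$ is a subject in its own right \citep{fort2011,care2019}. A second approach conditions on the iterate one mixing time earlier \citep{srikant2019,even2023}. Those two analyses concern a fixed kernel and incur logarithmic factors that \eqref{eq:source} does not have.

Our individual tools are classical. Correcting a Lyapunov function by the expected future noise of a fixed-$\theta$ process is Kushner's perturbed Lyapunov function method; see \citet{kushner2003}. Our correction is a finite-horizon counterpart of the Poisson solution. \citet{liu2026} use a correction of the same form for contractive recursions with a fixed kernel, taking a regular Poisson solution as a hypothesis. The minorization of the independence sampler by its target is known from \citet{liu1996} and \citet{mengersen1996}, and subtracting a minorizing measure is the splitting idea of Doeblin and \citet{nummelin1978}. We also use the derivative inequality of \citet{landau1913} and the descent argument of \citet{ghadimi2013}. What we add is the chain-by-chain computation that lets these tools give the full theorem in a few steps.

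\section{The {\algname} Method and Its Frozen Run}\label{sec:method}
This section writes the algorithm in terms of a single function. Let $H(x,y;\theta):=\nabla_\theta s(x,y;\theta)$, and define the \emph{score}
\begin{equation}\label{eq:score}
S_{x,\theta}(y):=\nabla_\theta\log p_{x,\theta}(y)=\beta H(x,y;\theta)-\beta\sum_{z\in\dneg(x)}p_{x,\theta}(z)H(x,z;\theta).
\end{equation}
Its averages over positive and negative samples are
\begin{equation}\label{eq:means}
\mathop{\E}_{(x,y)\sim\dpos}[S_{x,\theta}(y)]=-\nabla\loss(\theta),\qquad\sum_{z\in\dneg(x)}p_{x,\theta}(z)S_{x,\theta}(z)=0.
\end{equation}

\subsection{SGD with MCMC Negative Samples}
An M-H step from $z$ proposes a uniform $z'\in\dneg(x)$ and then accepts or rejects it. Its transition matrix $K_{x,\theta}$ has unit row sums and off-diagonal entries
\begin{equation}\label{eq:kernel}
K_{x,\theta}(z,z')=\frac1{\mneg}\min\Big\{1,\frac{p_{x,\theta}(z')}{p_{x,\theta}(z)}\Big\},\qquad z'\ne z.
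\end{equation}
Fix a burn-in period $0\le P<R$. The algorithm stores the model $\theta_t$ and the vector $\bZ_t$ of the $m$ chain states, both initialized arbitrarily. Iteration $t$ has three steps.
\begin{enumerate}[leftmargin=*,topsep=1mm,itemsep=0mm]
\item Draw a mini-batch $(x_{i_k},y_k)_{k=1}^B$ in which each pair has law $\dpos$.
\item For $k=1,\dots,B$ in turn, advance chain $i_k$ by $R$ steps of $K_{x_{i_k},\theta_t}$, and call the successive states $\tilde Z_k^1,\dots,\tilde Z_k^R$. The updated states form $\bZ_{t+1}$.
\item Set $\theta_{t+1}=\theta_t-\gamma g_t$, where
\begin{equation}\label{eq:sg}
g_t:=\frac1B\sum_{k=1}^B\Big[-S_{x_{i_k},\theta_t}(y_k)+\frac1{R-P}\sum_{r=P+1}^RS_{x_{i_k},\theta_t}(\tilde Z_k^r)\Big].
\end{equation}
\end{enumerate}
The softmax average in \eqref{eq:score} cancels inside each bracket. Hence $S$ may be replaced by $\beta H$ in \eqref{eq:sg}, which gives the update as written by \citet{yau2024}. The mini-batches are i.i.d.\ and independent of the initialization and of the random numbers used by M-H. Pairs within a mini-batch may be dependent, and the $x_i$ need not be equally likely.

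\subsection{Bias of the Frozen Run}
Let $e_t:=g_t-\nabla\loss(\theta_t)$ be the gradient error. By the \emph{frozen run} we mean the algorithm with $\gamma=0$. Its total bias over $n$ iterations is
\begin{equation}\label{eq:u}
u_n(\theta,\bz):=\E\Big[\sum_{t=0}^{n-1}e_t\Big]\quad\text{for the frozen run started at }(\theta,\bz),\qquad u_0:=0.
\end{equation}
Now return to the actual run, and let $\E_t$ denote expectation given its history up to $(\theta_t,\bZ_t)$. The pair $(e_t,\bZ_{t+1})$ is generated before the model moves. It therefore has the same conditional law as in the first iteration of a frozen run started at $(\theta_t,\bZ_t)$. Conditioning on that first iteration in \eqref{eq:u} gives
\begin{equation}\label{eq:markov}
u_{n+1}(\theta_t,\bZ_t)=\E_t\big[e_t+u_n(\theta_t,\bZ_{t+1})\big].
\end{equation}
We will use this identity to cancel $e_t$ in the increments of the corrected loss
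\begin{equation}\label{eq:phi}
\Phi_t:=\loss(\theta_t)-\gamma\big\langle\nabla\loss(\theta_t),\,u_{T-t}(\theta_t,\bZ_t)\big\rangle,\qquad0\le t\le T.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
To use \eqref{eq:phi} we need $u_n$ to be bounded and Lipschitz in $\theta$. We establish these two properties for the score, carry them along one chain, and sum over the chains. The main results are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\subsection{Analysis of the Sampling Bias}
We work under Assumptions 3.1, 3.5 and 3.6 of \citet{yau2024}, restated below. Each holds for all $\theta\in\mathbb{R}^q$.

\begin{assumption}\label{as:c}
All feature vectors $\phi(x;\theta)$ and $\psi(y;\theta)$ have norm at most $c$.
\end{assumption}
\begin{assumption}\label{as:H}
For $x\in\mathbf{D}_X$ and $y\in\mathbf{D}_Y$, the map $\theta\mapsto H(x,y;\theta)$ is $L_H$-Lipschitz.
\end{assumption}
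\begin{assumption}\label{as:sigma}
Let $\bar H_{\rm pos}(\theta)$ and $\bar H_{\rm neg}(\theta)$ be the means of $H(x,y;\theta)$ and $H(x,z;\theta)$ under $(x,y)\sim\dpos$, $z\sim p_{x,\theta}$. For $(x,y)\in{\rm supp}(\dpos)$ and $z\in\dneg(x)$,
\[
\|H(x,y;\theta)-\bar H_{\rm pos}(\theta)\|\le\sigma,\qquad\|H(x,z;\theta)-\bar H_{\rm neg}(\theta)\|\le\sigma.
\]
\end{assumption}
If $L_H=0$, every similarity is affine and bounded, hence constant, and there is nothing to prove. We take $L_H>0$ and set
\[
\nu:=2\beta\sigma,\qquad G:=c\sqrt{2L_H},\qquad L:=2\beta L_H(1+2c^2\beta).
\]

\begin{lemma}\label{lem:score}
Let Assumptions \ref{as:c}--\ref{as:sigma} hold, and let $x\in\{x_1,\dots,x_m\}$.
\begin{enumerate}[label=(\alph*),topsep=1mm,itemsep=0mm]
\item We have $\|e_t\|\le\nu$, and $\|S_{x,\theta}(z)\|\le\nu$ for $z\in\dneg(x)$.
\item For $y\in\mathbf{D}_Y$, the map $\theta\mapsto S_{x,\theta}(y)$ is bounded by $2\beta G$ and is $L$-Lipschitz. The same is true of $\nabla\loss$.
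\end{enumerate}
\end{lemma}
Appendix~\ref{app:score} gives the proof. The factor $1+2c^2\beta$ accounts for the dependence of the softmax weights on $\theta$. It is absent from the smoothness constant $2\beta L_H$ used in Appendix C of \citet{yau2024}, but some such factor is needed. For instance, one positive similarity $0$ and two negative similarities $\pm\sin\theta$ give $L_H=1$ and $\loss''(0)=\beta^2$.

Next we consider the expected score after $j$ steps of a single chain. Set
\[
\eps:=\frac1{\min\{\mneg,\kappa\}},\qquad\rho:=1-\eps,
\]
with the convention $0^0=1$.
\begin{lemma}\label{lem:chain}
Let Assumptions \ref{as:c}--\ref{as:sigma} hold. For $x\in\{x_1,\dots,x_m\}$, $z\in\dneg(x)$ and $j\ge1$, the map $\theta\mapsto(K_{x,\theta}^jS_{x,\theta})(z)$ is bounded by $\nu\rho^j$ and is Lipschitz with constant $L\rho^j+5\nu^2j\rho^{j-1}$.
\end{lemma}
Appendix~\ref{app:chain} gives the proof. Since the score has mean zero, $K_{x,\theta}$ acts on it as a nonnegative matrix with row sums $\rho$. For this reason the Lipschitz constant eventually decays with the number of steps, and no factor $2^R$ arises. Summing over steps and chains gives the estimate we need.

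\begin{lemma}\label{lem:frozen}
Let Assumptions \ref{as:c}--\ref{as:sigma} hold. For all $n$ and $\bz$, the map $\theta\mapsto u_n(\theta,\bz)$ is bounded by $\tau\nu$ and is $\Lambda$-Lipschitz, where
\[
\tau:=\frac m{BR\eps},\qquad\Lambda:=L\tau+\frac{5\nu^2m}{B\eps^2}.
\]
\end{lemma}
Appendix~\ref{app:frozen} gives the proof. It does not matter how often a given chain is selected. The bounds hold even if some $x_i$ is so rare that the joint chain mixes arbitrarily slowly.

\subsection{Convergence to a Stationary Point}
Put $C:=L(1+\tau)$ and $D:=L+\Lambda$, so that $D\ge C$, and let $\gamma_0:=C/(4D^2)$.

\begin{center}
\fbox{\begin{minipage}{.96\linewidth}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:c}--\ref{as:sigma} hold. For all $B\ge1$, $0\le P<R$, $T\ge1$ and $0<\gamma\le\gamma_0$, the iterates of {\algname} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\loss(\theta_t)\|^2\le\frac{2\loss_{0,T}}{\gamma T}+\frac{8\beta^2G\sigma\tau}T+16\gamma\beta^2\sigma^2L(1+\tau).
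\end{equation}
Moreover, $\loss_{0,T}\le4c^2\beta$.
\end{theorem}
\end{minipage}}
\end{center}
Appendix~\ref{app:main} gives the proof. The threshold $\gamma_0$ does not depend on $T$. Thus $\gamma=1/\sqrt T$ is admissible for all $T\ge\gamma_0^{-2}$, and it gives the rate $\mathcal{O}(1/\sqrt T)$ for every $B$, $R$ and $P$. The constant $\Lambda$ enters only through $\gamma_0$, which explains why \eqref{eq:main} has no counterpart of the $L_P$ term in \eqref{eq:source}.

It remains to compare the constants with those of \eqref{eq:source}.
\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:c}--\ref{as:sigma} hold, and let $0<\gamma\le\min\{\gamma_0,1/(\beta G)\}$. If $M<1+2c^2\beta$, require also that $\gamma^2T\beta\sigma L\le M$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\loss(\theta_t)\|^2\le\frac{2\loss_{0,T}}{\gamma T}+\frac{24\beta\sigma M}{\gamma T}+64\gamma\beta^3\sigma^2L_HM.
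\]
In particular, \eqref{eq:source} holds for every $T\ge1$ and all sufficiently small $\gamma$.
\end{corollary}
The proof is also in Appendix~\ref{app:main}. The extra requirement is void when $BR\le m\,\mneg$, since then $M\ge\kappa\ge1+2c^2\beta$. It can apply only if one iteration makes more proposals than there are negative pairs in the whole dataset, and even then it permits steps of order $1/\sqrt T$.

\citet{yau2024} also state that $\loss_{0,T}\le4\beta$. Their derivation takes $c\le1$, and in that case Theorem~\ref{thm:main} gives the same bound. For $c>1$ it still holds when $\gamma$ is small enough in terms of $T$, because $\loss$ is Lipschitz and $g_t$ is bounded by Lemma~\ref{lem:score}.

\section{Conclusion}
We proved the convergence theorem for {\algname} from a contraction estimate for one M-H step and a descent inequality for a corrected loss. Counting the steps of each chain separately makes the joint kernel unnecessary, and it handles mini-batching and burn-in in the same computation. The argument may also be useful for other methods that keep one persistent chain per data point.

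\newpage
\appendix

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}
(a) Compare \eqref{eq:sg}, written with $\beta H$ in place of $S$, with $\nabla\loss=\beta(\bar H_{\rm neg}-\bar H_{\rm pos})$. Assumption~\ref{as:sigma} gives $\|e_t\|\le2\beta\sigma$. By the same assumption, any two of the vectors $H(x,z;\theta)$, $z\in\dneg(x)$, are within $2\sigma$ of each other. So \eqref{eq:score} gives $\|S_{x,\theta}(z)\|\le2\beta\sigma$.

(b) Write $H=H(x,y;\theta)$ and $v=H/L_H$. By Assumptions \ref{as:c} and \ref{as:H} and Taylor's formula,
\[
2c^2\ge s(x,y;\theta+v)-s(x,y;\theta-v)\ge2\langle H,v\rangle-L_H\|v\|^2=\|H\|^2/L_H.
\]
Hence $\|H\|\le G$ and $\|S_{x,\theta}(y)\|\le2\beta G$. Integrating $\nabla_\theta p_{x,\theta}(z)=p_{x,\theta}(z)S_{x,\theta}(z)$ along a segment gives
\begin{equation}\label{eq:plip}
\sum_{z\in\dneg(x)}|p_{x,\theta}(z)-p_{x,\theta'}(z)|\le\min\{\nu,2\beta G\}\,\|\theta-\theta'\|.
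\end{equation}
In \eqref{eq:score}, each of the two occurrences of $H$ contributes $\beta L_H$ to the Lipschitz constant, and the weights contribute $\beta G\cdot2\beta G$. The total is $2\beta L_H+2\beta^2G^2=L$. Both bounds pass to $\nabla\loss$ by \eqref{eq:means}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Drop the subscripts $x,\theta$. View $p$ as a row vector and $S$ as a function on $\dneg(x)$. Let $|f|:=\max_z\|f(z)\|$ for such functions, and let $|A|:=\max_z\sum_{z'}|A(z,z')|$ be the corresponding operator norm.

By Assumption~\ref{as:c}, $\mneg\,p(z)\le\min\{\mneg,\kappa\}=1/\eps$. Therefore, for all $z,z'$, equal or not,
\[
K(z,z')\ge\min\Big\{\frac1{\mneg},\frac{p(z')}{\mneg\,p(z)}\Big\}\ge\eps\,p(z').
\]
So the matrix $N:=K-\eps\mathbf{1}p$ is nonnegative and $|N|=\rho$. By \eqref{eq:kernel}, $p(z)K(z,z')$ is symmetric in $z,z'$, and hence $pK=p$. Then $pK^jS=pS=0$ for all $j\ge0$ by \eqref{eq:means}. It follows by induction that
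\[
K^jS=N^jS,\qquad\text{and so}\qquad|K^jS|\le\nu\rho^j.
\]

Let $K',N',S'$ be the same objects at $\theta'$, and put $\delta=\|\theta-\theta'\|$. Each $\log p(z)$ is $\nu$-Lipschitz in $\theta$ by Lemma~\ref{lem:score}(a), and $r\mapsto\min\{1,\exp(r)\}$ is $1$-Lipschitz. Thus an off-diagonal entry of $K$ changes by at most $2\nu\delta/\mneg$, and a diagonal entry by at most $2\nu\delta$. This gives $|K-K'|\le4\nu\delta$, and then $|N-N'|\le5\nu\delta$ by \eqref{eq:plip}. Changing one factor at a time,
\[
\big|N^jS-(N')^jS'\big|=\Big|N^j(S-S')+\sum_{l=0}^{j-1}N^l(N-N')(N')^{j-1-l}S'\Big|\le\big(L\rho^j+5\nu^2j\rho^{j-1}\big)\delta,
\]
which is the Lipschitz bound. \hfill$\square$

\section{Proof of Lemma~\ref{lem:frozen}}\label{app:frozen}
By \eqref{eq:means}, the positive samples in \eqref{eq:sg} contribute exactly $\nabla\loss(\theta)$ to the mean of $g_t$. So only the negative samples contribute to $u_n$.

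Number the M-H steps taken by chain $i$ during the $n$ frozen iterations as $j=1,\dots,J_i$. The count $J_i$ is determined by the mini-batches, so its law does not depend on $\theta$. The steps come in blocks of $R$. The score at step $j$ enters \eqref{eq:sg} with weight $w_j/B$, where $w_j=0$ in the first $P$ positions of a block and $w_j=1/(R-P)$ in the others. Conditioning on the mini-batches, we obtain
\begin{equation}\label{eq:clock}
u_n(\theta,\bz)=\frac1B\sum_{i=1}^m\sum_{j\ge1}\mathbb{P}(J_i\ge j)\,w_j\,\big(K_{x_i,\theta}^jS_{x_i,\theta}\big)(z_i).
\end{equation}
Since $\rho^j$ is nonincreasing, its average over the last $R-P$ positions of a block is at most its average over the whole block. Also $w_j\le1$. Hence
\[
\sum_{j\ge1}w_j\rho^j\le\frac1R\sum_{j\ge1}\rho^j\le\frac1{R\eps},\qquad\sum_{j\ge1}w_j\,j\rho^{j-1}\le\frac1{\eps^2}.
\]
Both claims follow by applying Lemma~\ref{lem:chain} to each term of \eqref{eq:clock} and bounding the probabilities by $1$. \hfill$\square$

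\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
\paragraph{Descent of the corrected loss}
Fix $t<T$, and write $n=T-t-1$, $h_t=\nabla\loss(\theta_t)$ and $a=\|h_t\|$. The step $\theta_{t+1}-\theta_t=-\gamma(h_t+e_t)$ has length at most $\gamma(a+\nu)$. Lemmas \ref{lem:score} and \ref{lem:frozen} give
\begin{align*}
\loss(\theta_{t+1})&\le\loss(\theta_t)-\gamma a^2-\gamma\langle h_t,e_t\rangle+\tfrac12L\gamma^2(a+\nu)^2,\\
\langle h_{t+1},u_n(\theta_{t+1},\bZ_{t+1})\rangle&\ge\langle h_t,u_n(\theta_t,\bZ_{t+1})\rangle-(L\tau\nu+\Lambda a)\,\gamma(a+\nu).
\end{align*}
In the second line we first replaced $h_{t+1}$ by $h_t$, and then $\theta_{t+1}$ by $\theta_t$ inside $u_n$. Subtract $\gamma$ times the second line from the first. Since $\frac12L(a+\nu)+L\tau\nu+\Lambda a\le C\nu+Da$, we get
\[
\Phi_{t+1}\le\loss(\theta_t)-\gamma\big\langle h_t,\,e_t+u_n(\theta_t,\bZ_{t+1})\big\rangle-\gamma a^2+\gamma^2(a+\nu)(C\nu+Da).
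\]
By \eqref{eq:markov}, the first two terms on the right have conditional expectation $\Phi_t$. For the last term, $D\ge C$ and $\gamma\le C/(4D^2)$ give
\[
(a+\nu)(C\nu+Da)\le\frac{(C\nu+Da)^2}C\le2C\nu^2+\frac{2D^2a^2}C\le2C\nu^2+\frac{a^2}{2\gamma}.
\]
Therefore
\begin{equation}\label{eq:descent}
\E_t[\Phi_{t+1}]\le\Phi_t-\frac\gamma2\|\nabla\loss(\theta_t)\|^2+2\gamma^2C\nu^2.
\end{equation}

\paragraph{Summation}
We have $\Phi_T=\loss(\theta_T)$ and $\Phi_0\le\loss(\theta_0)+2\gamma\beta G\tau\nu$. Take expectations in \eqref{eq:descent}, sum over $t<T$, and divide by $\gamma T/2$. With $\nu=2\beta\sigma$, the result is \eqref{eq:main}. Finally, $|s|\le c^2$ implies $|\loss(\theta)-\log\mneg|\le2c^2\beta$, so $\loss_{0,T}\le4c^2\beta$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\paragraph{Comparison with \eqref{eq:source}}
Since $1+2c^2\beta\le\kappa$ and $1/\eps\le\mneg$, we have $\tau\le(1+2c^2\beta)\tau\le M$. Together with $\gamma\beta G\le1$, this gives
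\[
\frac{8\beta^2G\sigma\tau}T\le\frac{8\beta\sigma M}{\gamma T},\qquad16\gamma\beta^2\sigma^2L\tau\le32\gamma\beta^3\sigma^2L_HM.
\]
The only part of \eqref{eq:main} left to bound is $16\gamma\beta^2\sigma^2L$. If $M\ge1+2c^2\beta$, it is at most $32\gamma\beta^3\sigma^2L_HM$. Otherwise the condition $\gamma^2T\beta\sigma L\le M$ makes it at most $16\beta\sigma M/(\gamma T)$. In either case, adding the bounds proves Corollary~\ref{cor:main}. \hfill$\square$

\end{document}
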